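# The Cost of Test-time Alignment without Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time alignment asks for a sample from a pretrained generator tilted by a reward. Selecting among pretrained samples can take time exponential in the reward range, and general efficiency guarantees for Sequential Monte Carlo (SMC) assume that an accurate value function is supplied. We determine the worst-case cost when only the sampler and a black-box reward are available and tempering meets no phase transition. By this we mean that the conditional partition functions have no complex zeros within distance $\delta$ of the inverse temperatures $[0,1]$. If the number of steps, the reward range and a one-step coverage constant are at most $n$, then $n^{O(\log\log n+1/\delta)}$ calls suffice for constant total variation error. The algorithm is a training-free nested SMC sampler that extrapolates its own value estimates in the temperature. For $1/\log n\le\delta\le1$, we prove that every algorithm needs $n^{\Omega(\log\log n+1/\delta)}$ reward evaluations on some such instance. For fixed $\delta$, the query complexity is therefore $n^{\Theta(\log\log n)}$.

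## 1 Introduction

A pretrained diffusion model $p_{\rm pre}$ is commonly aligned with a reward $r$ by sampling from

$$p_{\rm tar}(dx)\propto p_{\rm pre}(dx)\,e^{r(x)/\alpha},\tag{1}$$

the maximizer of expected reward minus $\alpha$ times the KL divergence from $p_{\rm pre}$. Kim, Kim and Park (2025) proposed Diffusion Alignment as Sampling (DAS), which targets (1) with tempered SMC and no training. They proved asymptotic exactness and showed that tempering does not increase an upper bound on the asymptotic variance. That bound is at least exponential in the range of $r/\alpha$.

This leaves open how much tempering can achieve. The question matters most when the reward is extensive, so that $p_{\rm tar}$ lives on a set of exponentially small pretrained probability. Some assumption is necessary, because a reward can hide a single good point. In that example, the tempered target jumps abruptly to the hidden point at a critical temperature. It is natural to ask whether such phase transitions are the only obstacle.

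We show that, when single steps of the sampler have polynomial coverage, they are the only obstacle to *almost* polynomial cost. Our algorithm, **A**lignment by **E**xtrapolated **T**empering (**AET**), alternates two operations. SMC turns a rough value function into a precise one at the same temperature. Polynomial extrapolation turns precise values at a weak tilt into rough values at a much stronger tilt. For small inverse temperatures, one round takes $\lambda/\delta$ to $\sqrt{\lambda/\delta}$, so the recursion has doubly logarithmic depth.

The resulting exponent looks like an artifact of the recursion. We prove that no algorithm avoids it.

Our contributions are the following.

- **An algorithm.** For any Markov sampler and black-box reward with zero-free width $\delta$, and with horizon, reward range and one-step coverage at most $n$, AET uses $n^{O(\log\log n+1/\delta)}$ calls at constant accuracy (Theorem 1). It needs no gradients, exact scores, mixing assumption or value model.
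- **A matching lower bound.** For $1/\log n\le\delta\le1$, this exponent is optimal up to a constant factor, even among algorithms that know the sampler and can evaluate the reward anywhere (Theorem 2).
- **Consequences.** For exact diffusions with bounded data and Lipschitz rewards, coverage holds on a polynomial time grid (Corollary 1). For black-box partition functions on the hypercube that are zero-free under prefix pinnings, randomized approximation takes $n^{O(\log\log n)}$ evaluations (Corollary 2).

## 2 Related Work

### 2.1 Guidance and SMC for Alignment

DAS and the twisted diffusion sampler (Wu et al., 2023) approximate the value of a noisy state by the reward of its denoised estimate. Dandapanthula and Boffi (2026) show that plug-in guidance is biased even for Gaussian targets. Rohatgi et al. (2025) and Golowich et al. (2026) give polynomial guarantees for backtracking and for SMC under one-step coverage, *given* a sufficiently accurate value function. Our Lemma 3 is a variant of these bounds and of Schweizer (2012). Our contribution is to construct the value function and to determine what this costs. Nested SMC is due to Naesseth et al. (2015), and Yadala Chanchu et al. (2026) apply it to discrete diffusion.

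Other guarantees restrict the reward or the prior. Moitra et al. (2026a,b) treat linear and low-rank convex rewards using score oracles. Xun et al. (2025) treat linear measurements of log-concave priors. General posterior sampling is intractable if one-way functions exist (Gupta et al., 2024).

### 2.2 Zeros of Partition Functions

Describing phase transitions by complex zeros goes back to Yang and Lee (1952) and, for the temperature, to Fisher (1965). Barvinok (2016) turns a zero-free region into an algorithm by truncating a Taylor series at the trivial parameter. The typical cost is $n^{O(\log n)}$. Additional structure gives polynomial time, for instance bounded degree (Patel and Regts, 2017; Chen et al., 2021).

We take the use of zero-freeness from Barvinok. Refining rough counts by self-reducibility is an idea of Sinclair and Jerrum (1989), and Jerrum et al. (2004) refine weights repeatedly along an annealing path. Demanet and Townsend (2019) study extrapolation from noisy values. Our lower bound uses simulators that may abort, in the spirit of Maurer (2002) and of query composition theorems (Ben-David and Blais, 2020). To our knowledge, both $n^{\Theta(\log\log n)}$ bounds are new.

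## 3 Alignment by Extrapolated Tempering (AET)

### 3.1 Problem Setup: Tempering without Phase Transitions

The pretrained sampler is a Markov chain $X_T,X_{T-1},\dots,X_0$ with kernels $P_t(x,dx')$ from time $t$ to time $t-1$. The state $X_T=x_T$ is fixed, and the first step may draw the initial noise. The law of $X_0$ is $p_{\rm pre}$. This includes every diffusion sampler $P_t(x,\cdot)=\mathcal N(\mu_\theta(x,t),\sigma_t^2I)$, whether or not $\mu_\theta$ comes from a true score.

Write $f=r/\alpha$. A *call* is one draw from some $P_t(x,\cdot)$ or one evaluation of $f$. Define

$$Z_t(x;\lambda)=\mathbb E\big[e^{\lambda f(X_0)}\mid X_t=x\big],\qquad F_t(x;\lambda)=\log Z_t(x;\lambda).$$

For real $\lambda$, the target proportional to $p_{\rm pre}e^{\lambda f}$ is generated by the kernels

$$P_t^\lambda(x,dx')=P_t(x,dx')\,\frac{Z_{t-1}(x';\lambda)}{Z_t(x;\lambda)}.$$

We use three assumptions, with known constants $R,B\ge1$ and $\delta\in(0,1]$.

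**Assumption (a) (Bounded reward).** $|f|\le R$.

**Assumption (b) (No phase transition).** For $0<t<T$, we have $Z_t(x;\lambda)\ne0$ for all complex $\lambda$ at distance less than $\delta$ from $[0,1]$.

**Assumption (c) (One-step coverage).** For $0<t\le T$ and $\lambda\in[0,1]$,

$$\int\Big(\frac{Z_{t-1}(x';\lambda)}{Z_t(x;\lambda)}\Big)^2P_t(x,dx')\le B.$$

Assumption (c) concerns a single step. The coverage of the whole trajectory may still be exponential in $T$. Assumption (b) always holds with $\delta=1/R$, since $Z_t$ then has positive real part. The case of interest is when $\delta$ stays fixed as $R$ grows, and Section 4.2 gives examples. Since (b) is not imposed at time $T$, an initial stretch of the sampler in which it fails can be merged into the first step, at the price of its coverage constant.

**Exceptional states.** We allow (b) and (c) to fail on rarely visited states. They hold *with risk $\beta$* if there are measurable functions $\beta_t$ with values in $[0,1]$ such that

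$$P_t^\lambda\beta_{t-1}\le\beta_t\quad\text{for all }t\ge1\text{ and }\lambda\in[0,1],\qquad \beta_T(x_T)\le\beta,\tag{2}$$

and (b) and (c) hold wherever $\beta_t(x)<1$. Thus $\beta$ bounds the chance of reaching an exceptional state under any choice of temperatures. If the assumptions hold everywhere, take $\beta_t\equiv0$.

### 3.2 Limitations of Existing Methods

A method that returns one of $N$ pretrained samples has output law at most $Np_{\rm pre}$. It needs exponentially many samples when the target lives on an exponentially rare set.

SMC avoids this if it has a *twist*, meaning an estimate of $F_t$, with bounded additive error. The DAS twist $\lambda_t f(\hat x_0(x))$ can be read as an approximation of the first Taylor term $\lambda_t\,\mathbb E[f(X_0)\mid X_t=x]$. For an extensive reward, the omitted terms can also be of order $R$.

Two direct remedies are expensive. Reusing the value function from a nearby temperature is guaranteed to work only over a distance of order $1/R$, so it leads to a recursion of depth about $R$. Expanding once at $\lambda=0$ requires order $\log R$ cumulants, and the direct Monte Carlo bound for estimating them is $R^{O(\log R)}$ rollouts. AET instead extrapolates as far as inverse-polynomial precision allows and then restores the precision.

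### 3.3 Sampling from the Target via Extrapolated Tempering

#### 3.3.1 From Rough Values to Precise Values

Run SMC from a state $(t,x)$ with the pretrained kernels as proposals. Suppose the twist is within $1$ of $F_s(\cdot\,;\lambda)$ at the subsequent states. Then $O(BT/\eta^2)$ particles estimate $Z_t(x;\lambda)$ to relative error $\eta$ (Lemma 3). So any inverse-polynomial precision costs polynomially many rough evaluations.

#### 3.3.2 From Weak Tilts to Strong Tilts

Put $H=4R$. For $\lambda\le\delta/H$, zero is already a rough value. For $\delta/H<\lambda\le1$, set

$$h=\min\{\lambda,\delta/2\},\qquad \rho=\frac h\delta,\qquad k=\Big\lceil\frac{\log H}{\log(1/\rho)}\Big\rceil,\qquad \lambda_i=\lambda-h+\frac{i\rho h}{k}\quad(1\le i\le k).\tag{3}$$

We estimate $F_t(x;\lambda_i)$ precisely at these nodes and evaluate the interpolating polynomial at $\lambda$. The truncation error is at most $1/2$, and errors at the nodes grow by a factor of at most $H^4$ (Lemma 2). The largest node is

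$$\phi(\lambda)=\begin{cases}\lambda^2/\delta,&\lambda\le\delta/2,\\ \lambda-\delta/4,&\lambda>\delta/2.\end{cases}\tag{4}$$

Iterating $\phi$ takes $1$ to at most $\delta/H$ in $O(\log\log H+1/\delta)$ steps. In DAS the temperature varies along the denoising trajectory. In AET it varies with the depth of the recursion. Appendix A gives the pseudocode.

#### 3.3.3 Finite-sample Behavior

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $n\ge\max\{2,T,R,B\}$, $\varepsilon\in(0,1/2]$ and $\ell=\log\log(4R)+1/\delta$. Suppose that (a) holds, and that (b) and (c) hold with risk at most $\varepsilon^3n^{-C\ell}$. Then AET makes at most*

$$\varepsilon^{-2}\log(2/\varepsilon)\;n^{C\ell}$$

*calls, and its output law is within $\varepsilon$ of $p_{\rm tar}$ in total variation. It also estimates $\mathbb E_{p_{\rm pre}}e^f$ to relative error $\varepsilon$ with probability at least $3/4$.*

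The proof is in Appendix B.1.

## 4 Optimality and Consequences

This section answers three questions.

- Can another algorithm achieve polynomial cost under the same assumptions? (§4.1)
- What do the assumptions require of a diffusion model? (§4.2)
- What follows for classical partition functions? (§4.3)

### 4.1 A Matching Lower Bound

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $\delta\in[1/\log n,1]$. There are a sampler and a finite family of rewards satisfying (a)–(c) with $T,R\le n$ and $B\le5$, for which every randomized algorithm making at most*

$$n^{c(\log\log n+1/\delta)}$$

*reward evaluations has total variation error greater than $1/4$ on some reward in the family. The algorithm may know the sampler and the family, and may query any point. The sampler can be taken to be either*

1. *the sampler that emits independent uniform bits, with no exceptional states; or*
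2. *the exact reverse chain of a Gaussian diffusion with a product prior, with any prescribed positive risk.*

The proof is in Appendix B.2. In version 2 the noise levels span a very wide range, and the rewards have zero gradient almost everywhere.

The hard reward is a nested random walk. The endpoint of each walk sets the *length* of the next, and only the last endpoint is paid. Two effects then compete.

First, a walk's endpoint says little about its length. With suitable hidden signs, each level of nesting multiplies the query cost by a power of $n$.

Second, a tilt $\theta$ on a walk's endpoint induces the tilt $\theta'=\log\cosh\theta$ on its length, and

$$\tanh(\theta'/2)=\tanh^2(\theta/2).$$

Starting from $\theta=1/\delta$, the tilt stays detectable for order $\log\log n+1/\delta$ levels. This is the same squaring as in (4).

### 4.2 Diffusions with Lipschitz Rewards

Let $X$ have any law supported in the ball of radius $\varrho>0$. Let $Y_s=sX+W_s$, where $W$ is an independent Brownian motion. Up to rescaling, $Y$ is the exact reverse diffusion indexed by its signal-to-noise ratio. Let $p_{\rm pre}$ be the law of the denoised output $\mathbb E[X\mid Y_S]$.

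**Corollary 1.** *Suppose $r/\alpha$ is $L$-Lipschitz, and normalize $r(0)=0$. Observe $Y$ on a uniform grid of $T=\lceil S(L\varrho^2+2\varrho)^2\rceil$ steps in $[0,S]$. Then (a) and (c) hold everywhere, with $R=\max\{1,L\varrho\}$ and $B=e^4$. Hence Theorem 1 applies under (b) alone.*

The proof is in Appendix B.3.

For examples of (b), suppose that $X$ has independent components in orthogonal subspaces unknown to the algorithm. The components may be singular or multimodal. They remain independent in the output, conditionally on any state. Let $r=\sum_{i=1}^d r_i$ with $|r_i|\le1$.

**Independent terms, any KL coefficient.** Suppose each $r_i$ depends on its own component. Then $Z_t$ is a product of factors with positive real part when $|\operatorname{Im}\lambda|<\pi\alpha/2$. So (b) holds with $\delta=\min\{1,\alpha\}$, for every $d$. For fixed $\alpha$ and terms with a fixed nondegenerate law, selection among pretrained samples needs $e^{\Omega(d)}$ samples, by Hoeffding's inequality.

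**Interacting terms.** Suppose each $r_i$ shares components with at most $\Delta$ other terms. The dependency graph bound of Féray et al. (2016, Chapter 9) states that the $k$-th cumulant of such a sum is at most $2^{k-1}k^{k-2}d(\Delta+1)^{k-1}$ in absolute value. The series for $\log Z_t$ therefore converges for $|\lambda|<\alpha/(2e(\Delta+1))$. So (b) holds with $\delta=1$ whenever $\alpha\ge4e(\Delta+1)$.

### 4.3 Black-box Partition Functions

**Corollary 2.** *Fix $\delta\in(0,1]$, and let $f:\{\pm1\}^n\to\mathbb R$ satisfy $|f|\le n^{O(1)}$. Suppose that for every prefix, the sum of $e^{\lambda f(x)}$ over its completions has no zero within distance $\delta$ of $[0,1]$. Then $\varepsilon^{-2}\log(2/\varepsilon)\,n^{O(\log\log n)}$ evaluations of $f$ suffice to sample proportionally to $e^f$ with total variation error $\varepsilon$. They also suffice to estimate $\sum_xe^{f(x)}$ to relative error $\varepsilon$ with probability $3/4$.*

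*Proof.* Apply Theorem 1 to the sampler of uniform bits. Each ratio in (c) is at most $2$ and has mean $1$, so $B=2$. ∎

Barvinok's method is deterministic, allows complex weights and needs no pinnings. Corollary 2 gives up these features and lowers the exponent from $\log n$ to $\log\log n$, with no further structure on $f$. By Theorem 2, its sampling exponent is optimal up to a constant factor.

## 5 Conclusions

With bounded rewards and polynomial one-step coverage, the absence of a phase transition along the tempering path reduces test-time alignment to almost polynomial cost. The worst-case exponent is $\Theta(\log\log n+1/\delta)$ for $1/\log n\le\delta\le1$.

These are complexity results. The constants in AET are far too large for direct use, and we have not verified (b) for trained image models. It remains open whether polynomial cost is possible in the narrower setting of Corollary 1.

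## Appendix A: Pseudocode

Set

$$H=4R,\quad \eta=\frac1{4H^4},\quad N=\Big\lceil\frac{256BT}{\eta^2}\Big\rceil,\quad \gamma=\frac1{16NT},\quad \bar k=\lceil\log_2H\rceil,\quad m=\Big\lceil8\log\frac{\bar k}\gamma\Big\rceil.$$

Every invocation uses fresh randomness.

**Algorithm 1: SMC$(t,x,\lambda,N)$**

1. Set $X_t^i=x$, $v_t^i=0$ and $W_t^i=1/N$ for $i\le N$. Set $\Lambda_t=1$.
2. For $s=t,\dots,1$:
   - Independently for each $i$, draw an ancestor $a_i$ from the weights $W_s$, and draw $X_{s-1}^i\sim P_s(X_s^{a_i},\cdot)$.
   - Set $v_{s-1}^i=\mathrm{Twist}(s-1,X_{s-1}^i,\lambda)$ and $w^i=\exp(v_{s-1}^i-v_s^{a_i})$.
   - Set $W_{s-1}^i=w^i/\sum_jw^j$ and $\Lambda_{s-1}=\Lambda_s\cdot\frac1N\sum_jw^j$.
3. Return $\widehat Z=\Lambda_0$ and one particle $X_0^i$ chosen with probability $W_0^i$.

**Algorithm 2: Twist$(t,x,\lambda)$**

1. If $t=0$, return $\lambda f(x)$. Otherwise, if $\lambda\le\delta/H$, return $0$.
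2. For each node $\lambda_i$ in (3), run SMC$(t,x,\lambda_i,N)$ a total of $m$ times. Let $y_i$ be a median of the values $\log\widehat Z$.
3. Return the value at $\lambda$ of the polynomial of degree less than $k$ through the points $(\lambda_i,y_i)$.

**Algorithm 3: AET$(\varepsilon)$**

1. Set $N'=\lceil512BT/\varepsilon^2\rceil$ and $m'=\lceil8\log(16N'T/\varepsilon)\rceil$.
2. Run SMC$(T,x_T,1,N')$ and return its output. In this outermost run only, replace each twist by a median of $m'$ invocations of Twist.

## Appendix B: Proofs

### B.1 Analysis of AET

#### B.1.1 Lemmas

**Lemma 1 (Derivatives).** *Suppose (a) holds and (b) holds at $(t,x)$. Then $F=F_t(x;\cdot)$ satisfies $|F^{(k)}(a)|/k!\le2R\delta^{-k}$ for all $a\in[0,1]$ and $k\ge1$.*

*Proof.* On the disc $|z|<\delta$, the ratio $Z_t(x;a+z)/Z_t(x;a)$ has an analytic logarithm $g$ with $g(0)=0$. By (a), $\operatorname{Re}g\le R\delta\le R$. Carathéodory's inequality states that if $g(0)=0$ and $\operatorname{Re}g\le R$ on this disc, then the $k$-th Taylor coefficient of $g$ has modulus at most $2R\delta^{-k}$. ∎

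**Lemma 2 (Extrapolation).** *In the setting of Lemma 1, let $\delta/H<\lambda\le1$. If $|y_i-F(\lambda_i)|\le1/(2H^4)$ at the nodes (3), then the interpolating polynomial at $\lambda$ is within $1$ of $F(\lambda)$.*

*Proof.* The nodes lie in $[\lambda-h,\lambda]\subset[0,1]$. With exact node values, the Lagrange remainder is at most

$$2R\delta^{-k}h^k=2R\rho^k\le 2R/H=1/2.$$

The nodes have spacing $\rho h/k$. So the Lagrange basis polynomials $L_i$ satisfy

$$\sum_{i=1}^k|L_i(\lambda)|\le\sum_{i=1}^k\frac{(k/\rho)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(2k/\rho)^{k-1}}{(k-1)!}\le\Big(\frac{2e}\rho\Big)^{k-1}\le\rho^{-4(k-1)}\le H^4.$$

We used $k^k/k!\le e^{k-1}$, then $\rho\le1/2$, and then the definition of $k$. The node errors therefore contribute at most $1/2$. ∎

**Lemma 3 (SMC with a rough twist).** *Suppose (2) holds and (c) holds wherever $\beta_s<1$. Fix $\lambda\in[0,1]$, $t\ge1$, a state $x$, a number $b$ with $\beta_t(x)<b\le1$, and any $N\ge8BT$. Suppose the twist is exact at time $0$. Suppose also that at every $(s,x')$ with $0<s<t$ and $\beta_s(x')<b$, it is within $1$ of $F_s(x';\lambda)$ with probability at least $1-\gamma$. For $0<u\le1/2$, put*

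$$\mathcal E(u)=\frac{16BT}{Nu^2}+\frac{16NT\beta_t(x)}b+NT\gamma.$$

*Then Algorithm 1 satisfies*

$$\Pr\big(|\widehat Z/Z_t(x;\lambda)-1|>u\big)\le\mathcal E(u).$$

*Its output law is within $4\sqrt{BT/N}+2\mathcal E(1/2)$ in total variation of $\pi$, the law of $X_0$ given $X_t=x$ tilted by $e^{\lambda f}$.*

*Proof.* We suppress $\lambda$ and write $Z=Z_t(x)$. Consider a *corrected run*, in which each twist value with error greater than $1$ is replaced by the true value. Let $\mathcal F_s$ be its history through time $s$. Martingales run in the direction of decreasing $s$.

**Martingales.** For a bounded function $\psi$, define

$$S_s[\psi]=\Lambda_s\sum_iW_s^ie^{-v_s^i}\psi(X_s^i).$$

The update rule gives

$$S_{s-1}[\psi]=\frac{\Lambda_s}N\sum_ie^{-v_s^{a_i}}\psi(X_{s-1}^i),\qquad \mathbb E\big[S_{s-1}[\psi]\mid\mathcal F_s\big]=S_s[P_s\psi].\tag{5}$$

Hence $M_s=S_s[Z_s]/Z$ is a martingale with $M_t=1$ and $M_0=\widehat Z/Z$. By (2), $U_s=S_s[Z_s\beta_s]/Z$ is a supermartingale with $U_t=\beta_t(x)$.

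Put $g_s^i=Z_s(X_s^i)e^{-v_s^i}$. In the corrected run,

$$\max_ig_s^i\le e^2\min_ig_s^i.\tag{6}$$

This also holds at $s=t$, where all the $g_t^i$ are equal.

**Variance.** Stop at the first time that some particle has $\beta_s\ge b$, and let $\widetilde M$ be the stopped martingale. Before stopping, (c) holds at every particle. The summands in (5) for $\psi=Z_{s-1}$ are conditionally i.i.d. Their mean is $\sum_aW_s^ag_s^a$. By (c) and (6), their second moment is at most

$$B\sum_aW_s^a(g_s^a)^2\le e^2B\Big(\sum_aW_s^ag_s^a\Big)^2.$$

Therefore

$$\mathbb E(\widetilde M_0-1)^2\le(1+8B/N)^T-1\le16BT/N.\tag{7}$$

By Doob's inequality, $\max_s|\widetilde M_s-1|>u$ has probability at most $16BT/(Nu^2)$.

**Stopping.** Apply (2) with $\lambda=0$, and then (6). Given $\mathcal F_s$, the probability that some new particle has $\beta_{s-1}\ge b$ is at most

$$\frac Nb\sum_aW_s^a\beta_s(X_s^a)\le\frac{e^2N}b\,\frac{U_s}{M_s}.$$

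So the probability that this happens at some step with $M_s\ge1/2$ is at most $16NT\beta_t(x)/b$. Thus the first two terms of $\mathcal E(u)$ bound the probability that the run stops or that $|M_0-1|>u$.

**The actual run.** A correction occurs at a state with $\beta_s<b$ with probability at most $NT\gamma$. If there is no such correction and no stopping, the two runs coincide. This proves the first claim.

Finally, iterating (5) gives $\pi(A)=\mathbb E[M_0\sum_iW_0^i\mathbf 1_A(X_0^i)]$ in the corrected run. Its total variation error is therefore at most

$$\mathbb E(1-M_0)_+\le\Pr(\text{stop})+4\sqrt{BT/N},$$

by (7). Passing to the actual run adds at most $\Pr(\text{stop})+NT\gamma$. Bounding $\Pr(\text{stop})$ with $u=1/2$ proves the second claim. ∎

#### B.1.2 Proof of Theorem 1

Define the *depth* of $\lambda$ as the least $j$ such that $j$ iterations of $\phi$ take $\lambda$ into $[0,\delta/H]$. The map $\phi$ is increasing. So the nodes of a temperature of depth $j\ge1$ have depth at most $j-1$.

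At most $\lceil4/\delta-2\rceil$ iterations bring $\lambda$ into $[0,\delta/2]$. Each later iteration squares $\lambda/\delta$. The depth $J$ of $\lambda=1$ therefore satisfies

$$J\le4/\delta+\log_2\log_2H=O(\ell).$$

Let $\Gamma=256NT$.

**Claim.** *If $\lambda$ has depth at most $j$, $t<T$ and $\beta_t(x)<\Gamma^{-j}$, then Twist$(t,x,\lambda)$ has error at most $1$ with probability at least $1-\gamma$.*

The case $t=0$ is exact. At depth zero, $|F_t(x;\lambda)|\le\lambda R\le1/4$. Otherwise, use induction on $j$ and apply Lemma 3 with $b=\Gamma^{-(j-1)}$. Each of the three terms of $\mathcal E(\eta)$ is at most $1/16$. So each run satisfies

$$|\log\widehat Z-F_t(x;\lambda_i)|\le2\eta=\frac1{2H^4}$$

with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-m/8}\le\gamma/\bar k$. There are at most $\bar k$ nodes, so Lemma 2 proves the claim.

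**Accuracy.** In the outermost run, the medians reduce the failure probability of a twist to $\varepsilon/(16N'T)$. For $C$ large enough, the risk assumption gives

$$\beta_T(x_T)\le\frac{\varepsilon\,\Gamma^{-J}}{256N'T}.$$

Lemma 3 with $b=\Gamma^{-J}$ bounds the total variation error by

$$\frac{4\varepsilon}{\sqrt{512}}+2\Big(\frac{\varepsilon^2}8+\frac\varepsilon{16}+\frac\varepsilon{16}\Big)<\varepsilon.$$

It bounds the probability of relative error greater than $\varepsilon$ by $1/32+\varepsilon/8<1/4$.

**Cost.** Let $C_j$ be the largest number of calls made by Twist at depth at most $j$. Then $C_0\le1$ and $C_j\le\bar kmNT(1+C_{j-1})$. Since $\bar kmNT=n^{O(1)}$, we get $C_J=n^{O(\ell)}$. The total is at most $N'T(1+m'C_J)$, which is the stated bound. ∎

### B.2 Analysis of the Lower Bound

#### B.2.1 The Hard Rewards

Let $q$ be the largest even integer at most $n^{1/11}$. Set

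$$D=1/\delta,\qquad L=\lfloor\log_2\log q+D/100\rfloor,\qquad K=q^2,\qquad\Delta=q^6,$$

and

$$m_j=3^{L-j}q^8,\qquad a_j=Km_j\qquad(0\le j\le L).$$

All estimates below are for large $n$. Since $D\le\log n\le12\log q$, we have $3^L\le\sqrt q$ and $a_0\le q^{10.5}$.

A *count at level $j$* is an even integer $c\in[0,3a_j]$. It is *typical* if $a_j\le c\le a_j+2\Delta$. Write $S_l$ for a sum of $l$ independent uniform signs.

**One level.** For $1\le j\le L$ and a count $c$ at level $j$, we define a random function $G_{j,c}$ on $\{\pm1\}^{3a_j}$. Split its argument $u$ into $K$ segments $u_1,\dots,u_K$ of length $3m_j$.

- Draw $\kappa$ uniformly from $\{1,\dots,K\}$.
- If $c$ is typical, put $l_\kappa=m_j+c-a_j$ and $l_k=m_j$ for $k\ne\kappa$. Otherwise, use any fixed integers $l_k\in[0,3m_j]$ with sum $c$.
- For each $k$ and each value of $u_{<k}$, draw an independent uniform sign vector $\xi_k(u_{<k})$.

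Set

$$G_{j,c}(u)=a_{j-1}+\Delta+\sum_{k=1}^K\sum_{i=1}^{l_k}\xi_{k,i}(u_{<k})\,u_{k,i}.\tag{8}$$

This is a count at level $j-1$, because $c$ is even, $c\le3a_j=a_{j-1}$ and $\Delta\le a_{j-1}$.

**Nesting.** Let $O_0(c)$ be the constant function $c$. To draw $O_j(c)$, first draw $G=G_{j,c}$. Then, independently for each $u$, draw a function from $O_{j-1}(G(u))$. The value of $O_j(c)$ at $(u,y)$ is the value of that function at $y$.

**The reward.** Choose a hidden sign $\omega$. For each $u^{\rm top}\in\{\pm1\}^{a_L}$, draw an independent function from $O_L(c_L)$, where

$$c_L=a_L+\omega\sum_iu_i^{\rm top}.$$

A string $(u^{\rm top},u^L,\dots,u^1)$ now determines counts $c_L,\dots,c_0$. Its reward is $f=Dc_0$. The sampler emits these bits in order, independently and uniformly, and its state is the current prefix. There are at most $3a_0<n$ bits, and $0\le f\le3Da_0\le n$.

Finally, set

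$$Q=\Big\lfloor\tfrac1{10}(q/6)^{L-1}\Big\rfloor,\qquad\zeta=q^{-2}(3a_0+1)^{-q}.$$

For fixed $u$, the double sum in (8) has the law of $S_c$, with $c\le a_0$. By Hoeffding's inequality, $G_{j,c}(u)$ is atypical with probability at most $2e^{-q^{3/2}/2}$. Since $\log Q=O(\log^2q)$ and $\log(1/\zeta)=O(q\log q)$, we have for all $j,c,u$

$$Q\cdot\Pr\big(G_{j,c}(u)\text{ is atypical}\big)\le\zeta/q,\qquad\text{and}\qquad\zeta\le q^{-L}.\tag{9}$$

#### B.2.2 Lemmas

**Lemma 4 (The target).** *Every realization of the reward satisfies (b), and (c) with $B=2$, at every prefix. Under its target, $\sum_iu_i^{\rm top}$ has sign $\omega$ with probability $1-o(1)$.*

*Proof.* Put $z_0=e^{D\lambda}$ and $z_j=(z_{j-1}+z_{j-1}^{-1})/2$. If $|\operatorname{Im}\lambda|<\pi\delta/2$, then $z_0$ lies in the open right half-plane. The recursion preserves that half-plane, so every $z_j$ is defined and nonzero.

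Fix the realization. Each sign in (8) is determined before the bit that it multiplies. Averaging over one such bit contributes a factor $z_j$ to the expectation of $z_{j-1}^{c_{j-1}}$. In particular,

$$\mathbb E\big[z_{j-1}^{c_{j-1}}\mid\text{all blocks before }u^j\big]=z_{j-1}^{a_{j-1}+\Delta}\,z_j^{c_j}.\tag{10}$$

Averaging backwards, bit by bit, shows that the partition function at any prefix is a product of integer powers of $z_0,\dots,z_{L+1}$. It is therefore nonzero in the strip $|\operatorname{Im}\lambda|<\pi\delta/2$. This gives (b). Assumption (c) holds as in Corollary 2.

Now take $\lambda=1$. By (10), the target law of the top block is proportional to $z_L^{c_L}$. So the variables $\omega u_i^{\rm top}$ are independent with mean $\tanh(\log z_L)$.

The numbers $y_j=(z_j-1)/(z_j+1)$ satisfy $y_j=y_{j-1}^2$ and $y_0=\tanh(D/2)$. For $D\ge1$ we have $-\log y_0\le3e^{-D}$. Also $2^L\le e^D\log q$. Hence

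$$\tanh(\log z_L)\ge y_L=y_0^{2^L}\ge q^{-3}.$$

The top block has $q^{10}$ bits, so Hoeffding's inequality completes the proof. ∎

For a set $A$ of arguments of $G_{j,c}$, let $\mathrm{Br}(A)$ be the set of $k$ such that two elements of $A$ first differ in segment $k$. A tree with $|A|$ leaves has at most $|A|$ branching nodes, so $|\mathrm{Br}(A)|\le|A|$. For $v=(v_u)_{u\in A}$, define

$$\nu_0(A,v)=\Pr\big(G_{j,a_j}|_A=v,\ \kappa\notin\mathrm{Br}(A)\big).$$

**Lemma 5 (One level hides its count).** *If $c$ is typical and $|A|\le q$, then*

$$\Pr(G_{j,c}|_A=v)\ge(1-1/q)\,\nu_0(A,v).$$

*Proof.* Condition on $\kappa=k\notin\mathrm{Br}(A)$. Elements of $A$ that agree before segment $k$ also agree on segment $k$. So this segment contributes at most $q$ independent copies of $S_{l_k}$, one for each distinct prefix. They are independent of the other segments' contributions, whose joint law does not depend on $c$.

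For $s$ in the support of $S_l$,

$$\frac{\Pr(S_{l+2}=s)}{\Pr(S_l=s)}=\frac{(l+1)(l+2)}{(l+2)^2-s^2}\ge1-\frac1{l+2}.$$

The difference $l_k-m_j$ is even and lies in $[0,2\Delta]$. So the joint law of the copies dominates its law at $c=a_j$, multiplied by $(1-1/m_j)^{\Delta q}\ge1-1/q$. Average over $k$. ∎

We next compose the levels. A *transcript* $\tau$ is a sequence of query–answer pairs. Let $p_{j,c}(\tau)$ be the probability that $O_j(c)$ agrees with $\tau$.

A *simulator* is a randomized procedure with memory that either answers each query or aborts. Its *weight* $\mu(\tau)$ is the probability that, given the queries of $\tau$, it returns the answers of $\tau$ without aborting. A query on which it aborts counts as a query.

**Lemma 6 (Composition).** *For each $0\le j\le L$ there is a simulator $\mathsf S_j$, not depending on any count, whose weight $\mu_j$ satisfies the following.*

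1. *For every typical count $c$ and every transcript of length at most $Q$, we have $\mu_j(\tau)\le p_{j,c}(\tau)$.*
2. *Against any adaptive strategy with at most $Q$ queries, $\mathsf S_j$ aborts with probability at most $(6/q)^j$ times the expected number of queries.*

*Proof.* Let $\mathsf S_0$ abort on its first query. Both properties hold. Now suppose $\mathsf S_{j-1}$ is given.

**Step 1: continuing after an abort.** For a typical count $v$ at level $j-1$, put

$$\chi_v=p_{j-1,v}-\mu_{j-1}\ge0.$$

If $\mathsf S_{j-1}$ aborts and $v$ is then supplied, continue as follows, starting with the aborted query. Given the answered history $\tau$ and a query $y$, return $a$ with probability proportional to $\chi_v(\tau,y,a)$.

The probability of having aborted and produced $\tau$ is then exactly $\chi_v(\tau)$. This follows by induction on the length of $\tau$. Indeed, the mass that must answer $y$ by the continuation rule is

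$$\chi_v(\tau)+\mu_{j-1}(\tau)-\sum_a\mu_{j-1}(\tau,y,a)=\sum_a\chi_v(\tau,y,a).$$

**Step 2: an outer simulator.** This simulator receives distinct arguments $u$ and answers them using one draw of $G_{j,a_j}$. On its first call, it aborts with independent probability $2/q$. It also aborts as soon as the set $A$ of arguments and their values $v$, including the current ones, satisfy

$$\kappa\in\mathrm{Br}(A),\qquad\text{or}\qquad\nu_0(A,v)<\zeta,\qquad\text{or}\qquad|A|>q.$$

Its weight does not depend on the order of the calls. The weight is $1$ for $A=\emptyset$, is $0$ for $|A|>q$, and otherwise equals

$$\nu(A,v)=(1-2/q)\,\nu_0(A,v)\,\mathbf 1\{\nu_0(A,v)\ge\zeta\}.$$

By (9), it never returns an atypical count.

Within its first $q$ calls it aborts with probability at most $4/q$, against any strategy. To see this, fix the strategy's randomness and consider the three causes.

- The initial coin contributes $2/q$.
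- The function $G_{j,a_j}$ is independent of $\kappa$, because all its segments have $l_k=m_j$. So the arguments that the strategy would choose without aborts are independent of $\kappa$. The first condition contributes at most $q/K=1/q$.
- There are at most $q(3a_0+1)^q$ nonempty answer sequences of length at most $q$. The second condition contributes at most $\zeta$ for each, and so at most $1/q$ in total.

**Step 3: the simulator $\mathsf S_j$.** On its first query, $\mathsf S_j$ aborts with independent probability $\zeta$. It keeps an independent copy of $\mathsf S_{j-1}$ for each $u$, and passes a query $(u,y)$ to copy $u$.

When copy $u$ aborts, $\mathsf S_j$ calls the outer simulator at $u$. If the outer simulator aborts, so does $\mathsf S_j$. Otherwise it returns a count $v_u$, and copy $u$ continues as in Step 1.

**Step 4: domination.** The empty transcript is trivial. For a nonempty $\tau$, let $U$ be the set of arguments $u$ that occur, and let $\tau_u$ be the transcript of copy $u$. For $A\subset U$ and typical counts $v=(v_u)_{u\in A}$, put

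$$\Pi(A,v)=\prod_{u\in A}\chi_{v_u}(\tau_u)\prod_{u\in U\setminus A}\mu_{j-1}(\tau_u).$$

Sum over the set $A$ of copies that abort, and over the times at which they do so. Since $\nu$ does not depend on the order of calls, Step 1 gives

$$\mu_j(\tau)=(1-\zeta)\sum_{A,v}\nu(A,v)\,\Pi(A,v).\tag{11}$$

For the true function, write $G=G_{j,c}$, and let $\mathcal T$ be the event that $G(u)$ is typical for all $u\in U$. The subfunctions are conditionally independent given $G$. Expanding $p_{j-1,v}=\mu_{j-1}+\chi_v$ therefore gives

$$p_{j,c}(\tau)\ge\mathbb E\Big[\mathbf 1_{\mathcal T}\prod_{u\in U}p_{j-1,G(u)}(\tau_u)\Big]=\sum_{A,v}\Pr(G|_A=v,\ \mathcal T)\,\Pi(A,v).\tag{12}$$

We compare the coefficients in (11) and (12). By (9), $\Pr(\mathcal T^c)\le\zeta/q$, which handles $A=\emptyset$. If $A\ne\emptyset$ and $\nu(A,v)>0$, then $|A|\le q$ and $\nu_0(A,v)\ge\zeta$. Lemma 5 gives

$$\Pr(G|_A=v,\ \mathcal T)\ge(1-1/q)\,\nu_0(A,v)-\zeta/q\ge\nu(A,v).$$

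This proves property 1.

**Step 5: the abort probability.** Let $N_{\rm in}$ be the number of queries to $\mathsf S_j$, and $N_{\rm out}$ the number of calls to the outer simulator. For each copy of $\mathsf S_{j-1}$, the rest of the system acts as an adaptive strategy. Summing the induction hypothesis over the copies gives

$$\mathbb EN_{\rm out}\le(6/q)^{j-1}\,\mathbb EN_{\rm in}.$$

The outer simulator's randomness is independent of everything before its first call. By Step 2, $\mathsf S_j$ aborts with probability at most

$$\zeta\Pr(N_{\rm in}\ge1)+\frac4q\Pr(N_{\rm out}\ge1)+\Pr(N_{\rm out}>q)\le\zeta\,\mathbb EN_{\rm in}+\frac5q\,\mathbb EN_{\rm out}.$$

Since $\zeta\le q^{-L}$, this is at most $(6/q)^j\,\mathbb EN_{\rm in}$. ∎

#### B.2.3 Proof of Theorem 2

**Uniform bits.** Consider an algorithm making at most $Q$ queries, and identify each answer $Dc_0$ with $c_0$. Simulate the answers using an independent copy of $\mathsf S_{L-1}$ for each value of $(u^{\rm top},u^L)$. Let $\mu$ be the weight of this combined simulator. It does not depend on $\omega$. By Lemma 6, it aborts with probability at most $(6/q)^{L-1}Q\le1/10$.

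Fix a transcript $\tau$ and either value of $\omega$. By (9), all the counts $c_{L-1}$ touched by the queries of $\tau$ are typical with probability at least $1-\zeta$. This holds whether or not the counts $c_L$ are typical. Conditioning on the counts $c_{L-1}$ and applying Lemma 6 gives

$$\Pr(\text{the reward agrees with }\tau\mid\omega)\ge(1-\zeta)\,\mu(\tau).$$

So the laws of the algorithm's view under $\omega=1$ and $\omega=-1$ share a submeasure of mass at least $0.9(1-\zeta)$. For uniform $\omega$, no function of the output guesses $\omega$ with probability greater than $0.56$.

If the algorithm had error at most $1/4$ on every reward, Lemma 4 would give a guess that is correct with probability $3/4-o(1)$. This is a contradiction. Since $\log Q=\Omega(\log n\,(\log\log n+1/\delta))$, version 1 follows.

**Gaussian diffusion.** Let $d$ be the number of bits, and let $A$ be a large parameter. For uniform signs $u_i$, put

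$$X_{0,i}=u_is_i,\qquad s_i=A^{2(d-i)+1}.$$

Let $X_t=X_0+W_{\sigma_t^2}$, where $W$ is an independent Brownian motion and $\sigma_t=A^{2t}$ for $1\le t\le d$. The sampler draws $X_d$ from its marginal and then follows the exact reverse chain, so $T=d+1\le n$. The reward is $f(\operatorname{sgn}x)$. The target law of $u$ and the information in a reward query are unchanged, so the query bound persists. It remains to check (b) and (c).

Call a state $x$ at time $1\le t\le d$ *good* if each $x_i$ is within $\sqrt A\,\sigma_t$ of $s_i$ or of $-s_i$. States at times $0$ and $T$ are also good. Given $X_t=x$, the signs $u_i$ are independent with log-odds $2s_ix_i/\sigma_t^2$. We have $s_i/\sigma_t\ge A$ for $i\le d-t$, and $s_i/\sigma_t\le1/A$ otherwise.

Hence, as $A\to\infty$, the conditional law of $u$ converges to the uniform completion of the first $d-t$ signs of $x$. The convergence is uniform over good states. The limiting partition functions are finite in number. By the proof of Lemma 4, they are nonzero on the closed $\delta$-neighborhood of $[0,1]$. So (b) holds at all good states for large $A$.

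For $t\ge2$, the Brownian bridge formula gives

$$X_{t-1}=X_0+A^{-4}(X_t-X_0)+\sigma_{t-1}\sqrt{1-A^{-4}}\;\Xi,$$

with $\Xi$ standard Gaussian and independent of $(X_0,X_t)$. From a good state, the next state is therefore good and extends the same prefix, with probability tending to $1$ uniformly. The same holds for the first and last steps. On this event the ratio in (c) is at most $2+o(1)$, and it is always at most $e^{2R}$. So (c) holds at good states with $B=5$.

Finally, define

$$\beta_t(x)=\min\Big\{1,\ e^{2Rt}\Pr\big(\text{some }X_s\text{ with }s\le t\text{ is not good}\mid X_t=x\big)\Big\}.$$

This equals $1$ at states that are not good. It satisfies $P_t^\lambda\beta_{t-1}\le\beta_t$, because $P_t^\lambda\le e^{2R}P_t$. Also $\beta_T(x_T)\to0$ as $A\to\infty$. This proves version 2. ∎

### B.3 Proof of Corollary 1

The output lies in the ball of radius $\varrho$, which gives (a).

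Given $Y_s=y$, the law of $X$ is proportional to $e^{\langle y,x\rangle-s|x|^2/2}$ times its prior law. Changing $y$ to $y'$ changes this law by a factor of at most $e^{2\varrho|y-y'|}$. The denoiser is $\varrho^2$-Lipschitz, since its Jacobian is the posterior covariance. Moreover,

$$Y_S=y+(S-s)X+\sqrt{S-s}\;\Xi,$$

with $\Xi$ an independent standard Gaussian. So for $\lambda\in[0,1]$, each value function $F$ is $\Lambda$-Lipschitz in $y$, where $\Lambda=L\varrho^2+2\varrho$.

One step has the form $y\mapsto y+hX+\sqrt h\,\Xi$ with $h\le\Lambda^{-2}$. Dropping the term $hX$ changes $F$ by at most $\Lambda h\varrho$. For $V=F(y+\sqrt h\,\Xi)$, Gaussian concentration and Jensen's inequality give

$$\mathbb Ee^{2V}\le e^{2\mathbb EV+2\Lambda^2h}\le e^{2\Lambda^2h}\,(\mathbb Ee^V)^2.$$

The integral in (c) is therefore at most $\exp(4\Lambda h\varrho+2\Lambda^2h)\le e^4$. Theorem 1 now applies to $Y_S$, with the reward composed with the denoiser. Applying the denoiser to the sample does not increase the total variation error. ∎
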